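\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Nonlinear PDE-constrained Models with Neural Network Terms:\\ Strong Global Convergence and Rates at Finite Width}
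\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network in the source term of a partial differential equation (PDE) can be fitted to data by gradient descent, with gradients computed from an adjoint PDE. For the mean-squared error, earlier work established weak convergence of the infinite-width limit to the data. We prove that the error of the finite network tends to zero in norm as the width $N$ and the training time grow, at arbitrary relative speeds. The result covers quasilinear elliptic and semilinear parabolic equations with any $L^2$ target. With an $L^p$ error it also covers the Navier--Stokes equations. It holds for every normalization $N^{-\beta}$ with $\frac12\le\beta<1$. For $\beta>\frac12$ we give rates in time and width, and characterize the targets for which the error decays at a given polynomial rate. In the mean-field case $\beta=1$ we prove global convergence for sigmoidal networks with heavy-tailed, for example Cauchy, initialization, without assuming that the training dynamics has a limit.
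\end{abstract}

\section{Introduction}

Suppose that parameters $\theta$ are to be chosen so as to minimize
\begin{equation}\label{eq:obj}
\frac12\norm{u-h}_{L^2(U)}^2,
\end{equation}
where $h$ is a target profile on a bounded open set $U\subset\R^d$ and $u$ solves a nonlinear PDE such as
\begin{equation}\label{eq:ell}
A\Psi(u)+q(x,u)=f^N(x,\theta)\quad\text{in }U,\qquad u=0\quad\text{on }\partial U .
\end{equation}
Here $A$ is a linear elliptic operator, $\Psi$ is increasing, and the source is the neural network
\begin{equation}\label{eq:net}
f^N(x,\theta)=\frac1{N^\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+\eta^i),\qquad \theta^i=(c^i,w^i,\eta^i).
\end{equation}
Write $J(g)$ for the objective when the source is $g$. Its derivative $J'(g)$ is the solution $\hat u$ of the adjoint PDE
\[
\Psi'(u)A^\dagger\hat u+q_u(x,u)\hat u=u-h\quad\text{in }U,\qquad \hat u=0\quad\text{on }\partial U .
\]
All parameters are trained by continuous-time gradient descent:
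\begin{equation}\label{eq:flow}
\dot\theta_t=-N^{2\beta-1}\la\hat u_t,\nabla_\theta f^N(\cdot,\theta_t)\ra,\qquad
g^N_t=f^N(\cdot,\theta_t),\quad \hat u_t=J'(g^N_t),\quad J^N_t=J(g^N_t).
\end{equation}

Sirignano, MacArt and Spiliopoulos \cite{SMS} analyzed this algorithm for linear self-adjoint equations, for $\beta\in(\frac12,1)$, and for an objective that involves only finitely many moments of $u-h$. Their main theorem states that for every $\epsilon>0$ there are $\tau$ and $N_0$ with
\begin{equation}\label{eq:goal}
\sup_{t\ge\tau,\ N\ge N_0}\E J^N_t\le\epsilon .
\end{equation}
They left open the full objective \eqref{eq:obj}, nonlinear equations, and the endpoints $\beta=\frac12$ and $\beta=1$. The closest later work is that of Riedl, Sirignano and Spiliopoulos \cite{RSS}. For semilinear parabolic equations, the full objective and $\beta\in(\frac12,1)$, they show that the infinite-width limit of $u$ converges \emph{weakly} to $h$. This does not imply that the objective tends to zero, and it gives no rate.

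We obtain the following.
\begin{itemize}
\item The bound \eqref{eq:goal} holds for the full objective, for nonlinear elliptic and parabolic equations, for every $h\in L^2$ and for every $\beta\in[\frac12,1)$. A version in probability holds for systems with polynomial nonlinearities, including the Navier--Stokes equations (Theorem \ref{T:global}).
\item For $\beta\in(\frac12,1)$ there are rates. If the true source lies in the reproducing kernel Hilbert space of the network, then $J^N_t\lesssim t^{-1}+N^{1-2\beta}+N^{2\beta-2}$ for all $t$, with high probability. For rougher targets we give a necessary and sufficient condition for the rate $t^{-a}$, $0<a<1$ (Theorem \ref{T:rate}).
\item The bound \eqref{eq:goal} holds for $\beta=1$ if $\sigma$ is sigmoidal and the initial hidden weights are rotation invariant with infinite first moment (Theorem \ref{T:mf}).
\end{itemize}

The proof has three steps and does not use a limit PDE. First, we show that $J$ satisfies the first-order inequality of a convex function, up to constants and up to an error that involves only finitely many components of $\hat u$. Second, a wide network can move in these finitely many directions at bounded cost, so the error is controlled by the dissipation $-dJ^N_t/dt$. Third, we add a multiple of $J^N_t$ to the squared distance from a comparison network, which absorbs the error and gives a Lyapunov function. For $\beta=1$ the hidden units move by amounts of order one, and the last two steps are replaced by an energy estimate for the saturated units.

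\subsection{Applications and Earlier Work}

Adjoint training is used to calibrate unresolved terms in physical models, notably in fluid mechanics; see \cite{SMS,RSS} and their references. These models are nonlinear, so $J$ is not convex even as a function of the source.

A related problem is to represent the \emph{solution} of a known PDE by a network and to minimize the residual. Global convergence for that problem is proved in \cite{JSC} for linear equations, by a spectral argument. It is proved in \cite{SSC} for semilinear equations with bounded nonlinearity, clipped gradients and $\beta\in(\frac12,1)$, including a bound of the form \eqref{eq:goal}. A spectral argument would also handle \eqref{eq:obj} for linear equations and $\beta\in(\frac12,1)$. It is not available when the linearized PDE changes during training.

In inverse problems, gradient descent on $J$ is called Landweber iteration. Its standard nonlinear theory is local and rests on tangential cone conditions, which require the linearization error to be small \cite{HNS,Kin}. We use only that this error is compact. For $\beta=1$, the theorems of Chizat and Bach \cite{CB} and of Petit, Poon and Peyr\'e \cite{PPP} concern convex objectives, and say that \emph{if} the mean-field flow converges, its limit is a global minimizer. Other mean-field results add noise \cite{MMN} or start near the target \cite{CCCF}.

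Several ingredients are borrowed. Inequality \eqref{eq:key} below is a perturbed form of quasar-convexity \cite{HSS}, and its proof adapts the argument of Ehrling's lemma. The linearization of the network is the lazy training estimate \cite{JGH,COB}. Tracking the distance to a comparison network is a device from convex optimization, used for wide networks in \cite{JT}. Monotonicity of $J^N_t$ is used to reach all later times as in \cite{SMS}. The converse for rates is modelled on those of linear regularization theory \cite{EHN}. Viewing sigmoids with large weights as step functions goes back to \cite{Cyb} and is also used in \cite{CB}.

\subsection{Organization of the Article}

Section \ref{S:main} states the assumptions and theorems, and Section \ref{S:ex} verifies the assumptions for concrete equations. Section \ref{S:apriori} collects bounds on the network. Section \ref{S:wp} proves well-posedness and the key inequality. Global convergence, the rates and the case $\beta=1$ are treated in Sections \ref{S:global}, \ref{S:rate} and \ref{S:mf}. Section \ref{S:ext} lists what remains open.

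\section{Main Results}\label{S:main}

Let $D\subset\R^n$ be a bounded open set, representing space or space-time. Sources belong to $X=L^r(D;\R^{d'})$ with $2\le r<\infty$, and $c^i\in\R^{d'}$ in \eqref{eq:net}. The pairing of $X^*$ with $X$ is $\la\cdot,\cdot\ra$. After inverting its linear part, we write the PDE with source $g$ as
\begin{equation}\label{eq:state}
P(v):=v+\G Q(v)=v_0+\G g .
\end{equation}
In \eqref{eq:ell}, for instance, $v=\Psi(u)$ and $\G=A^{-1}$.

\begin{assumption}\label{A:pde}
$Y$ and $W$ are Banach spaces, $X$ embeds continuously and densely in $W$, and $v_0\in Y$. Moreover:
\begin{itemize}
\item $\G:W\to Y$ is linear and compact, with dense range.
\item $Q:Y\to W$ is G\^ateaux differentiable and Lipschitz on bounded sets.
\item $P:Y\to Y$ is injective and $C^1$. Each $P'(v)$ is invertible, and $\norm{P'(v)^{-1}}$ is bounded on bounded sets.
\end{itemize}
\end{assumption}

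We call the equation \emph{uniformly stable} if $\sup_{v\in Y}\norm{P'(v)^{-1}}<\infty$. By the Hadamard--L\'evy theorem \cite{Pla}, a $C^1$ map of a Banach space into itself whose derivatives have uniformly bounded inverses is a diffeomorphism onto that space. In this case injectivity is automatic and $P^{-1}$ is Lipschitz on $Y$.

\begin{assumption}\label{A:loss}
The loss $\LL$ belongs to $C^1(Y)$. There are a target $v_h\in Y$ and $\gamma\in(0,1]$ such that $\LL(v_h)=0$ and, for all $v\in Y$,
\[
\LL'(v)(v-v_h)\ge\gamma\norm{v-v_h}^2,\qquad \norm{\LL'(v)}\le\gamma^{-1}\norm{v-v_h}.
\]
\end{assumption}

Integrating along the segment from $v_h$ to $v$ gives
\begin{equation}\label{eq:equiv}
\tfrac\gamma2\norm{v-v_h}^2\le\LL(v)\le\tfrac1{2\gamma}\norm{v-v_h}^2 .
\end{equation}
Let $\OO$ be the set of $g\in X$ for which \eqref{eq:state} has a solution $v(g)$. Put $J(g)=\LL(v(g))$ on $\OO$ and $J=\infty$ elsewhere. The target need not be attained by any source.

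\begin{assumption}\label{A:net}
The network satisfies the following conditions.
\begin{itemize}
\item $\sigma$ is bounded and non-constant, with a bounded Lipschitz derivative.
\item The $\theta^i_0=(c^i_0,z^i_0)$, where $z=(w,\eta)$, are i.i.d.\ with law $\mu_0$.
\item $|c^i_0|\le c_*$ for a constant $c_*$, $\E[c^i_0\mid z^i_0]=0$, and the law of $z_0^i$ has full support in $\R^{n+1}$.
\end{itemize}
\end{assumption}

The centering and the support condition are also used in the proofs of \cite{SMS}. We need no moments of $z^i_0$. Multiplying the learning rate by $\alpha_t>0$ with $\int_0^\infty\alpha_t\,dt=\infty$ only reparametrizes time.

\begin{proposition}\label{P:ex}
Assumptions \ref{A:pde} and \ref{A:loss} hold in each of the following cases. Cases (a)--(c) are uniformly stable.
\begin{enumerate}
\item[(a)] \emph{Moments, as in \cite{SMS}.} The equation is $Au=g$, where $A:H^1_0(U)\to H^{-1}(U)$ is bounded and coercive. The objective is $\frac12\sum_{\ell=1}^L\la u-h,m_\ell\ra^2$, with $h\in L^2(U)$ and orthonormal $m_\ell\in L^2(U)$.
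\item[(b)] \emph{Quasilinear elliptic equations.} The equation is $A\Psi(u)+q(x,u)=g$ with $\Psi(u)\in H^1_0(U)$ and $A$ as in (a). Here $\Psi\in C^1(\R)$, $\Psi(0)=0$ and $\nu\le\Psi'\le\nu^{-1}$ for some $\nu>0$. The function $q$ is measurable in $x$ and $C^1$ in $u$, with $q(\cdot,0)\in L^2(U)$ and $0\le q_u\le C$. The objective is \eqref{eq:obj}, with any $h\in L^2(U)$.
\item[(c)] \emph{Semilinear parabolic equations.} On $D=(0,S)\times U$, with points $x=(s,y)$, the equation is
\[
\partial_su+A(s)u+\dv_y b(x,u)+q(x,u)=g,\qquad u|_{\partial U}=0,\qquad u(0)=u_{\rm in}\in L^2(U).
\]
Here $A(s)$ is uniformly elliptic, in divergence form, with bounded measurable coefficients. The functions $b,q$ are measurable in $x$ and $C^1$ in $u$, with $b_u,q_u$ bounded and $b(\cdot,0),q(\cdot,0)\in L^2(D)$. The objective is $\frac12\norm{u-h}^2_{L^2(D)}$, with any $h\in L^2(D)$.
\item[(d)] \emph{Systems with polynomial growth.} On $D=(0,S)\times(0,1)^d$, with periodic boundary conditions, $u$ is a mild solution in $L^p(D;\R^{d'})$ of
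\[
\partial_su-\nu\Delta u+\Pi\big(\dv b(u)+q(u)\big)=\Pi g,\qquad u(0)=u_{\rm in}=\Pi u_{\rm in}\in L^p .
\]
Here $\nu>0$, and $\Pi$ is the identity or, when $d'=d$, the Leray projection. The functions $b,q$ are $C^1$, with $|b'(u)|+|q'(u)|\le C(1+|u|^l)$ for some $l\ge1$, and $l(d+2)<p<\infty$. The objective is $\frac12\norm{u-h}^2_{L^p(D)}$, with any $h=\Pi h\in L^p(D;\R^{d'})$.
\end{enumerate}
\end{proposition}

Case (d) contains the Burgers and Allen--Cahn equations. It also contains the three-dimensional Navier--Stokes equations with $p>5$, at any viscosity.

Assumptions \ref{A:pde}--\ref{A:net} are in force in all the theorems below. The first one describes the objective.

\begin{theorem}\label{T:wp}
\begin{enumerate}
\item[(a)] The set $\OO$ is open, $J\in C^1(\OO)$, the sets $\{J\le M\}$ are closed in $X$, and $\inf J=0$. In the uniformly stable case $J(g)\le C(1+\norm g^2)$ on all of $X$.
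\item[(b)] Let $\kappa=\gamma^{-2}$. For each $M\ge1$ there are $C_M>0$ and a nonempty finite set $K_M\subset X$ such that, whenever $J(g),J(\bar g)\le M$ and $\hat u=J'(g)$,
\begin{align}
\norm{\hat u}_{X^*}^2&\le C_MJ(g),\label{eq:adj}\\
J(g)&\le\kappa\la\hat u,g-\bar g\ra+C_MJ(\bar g)+\sum_{k\in K_M}\la\hat u,k\ra^2.\label{eq:key}
\end{align}
\item[(c)] If $J^N_0<\infty$, then \eqref{eq:flow} has a solution, every solution extends to $[0,\infty)$, and $J^N_t$ is non-increasing.
\end{enumerate}
\end{theorem}

The solution of \eqref{eq:flow} is unique if $J'$ is locally Lipschitz. Otherwise any measurable choice may be used, since our estimates hold for all solutions on events determined by $\theta_0$. If $J_0^N=\infty$ we set $J^N_t=\infty$. In case (d), part (c) says that training never leads to a source for which the $L^p$ solution ceases to exist.

Our main result is the following. By \eqref{eq:equiv}, it is a statement about convergence to the target in norm.

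\begin{theorem}\label{T:global}
Let $\beta\in[\frac12,1)$. For all $M\ge1$ and $\epsilon,\delta>0$ there are $\tau$ and $N_0$ such that
\begin{equation}\label{eq:prob}
\sup_{N\ge N_0}\PP\Big[J^N_0\le M,\ \sup_{t\ge\tau}J^N_t>\epsilon\Big]\le\delta .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] In the uniformly stable case, for every $\epsilon>0$ there are $\tau$ and $N_0$ for which \eqref{eq:goal} holds.
\item[(b)] If $\beta>\frac12$ and $0\in\OO$, then $J^N_t\to0$ in probability as $\min(t,N)\to\infty$.
\end{enumerate}
\end{theorem}

The condition $0\in\OO$ says that the equation without a source is solvable. For the Navier--Stokes equations it holds if the unforced flow stays smooth up to time $S$.

To state the rates, put $\tilde x=(x,1)$ and $\varphi(\theta)(x)=c\,\sigma(z\cdot\tilde x)$ for a single unit $\theta=(c,z)$. Let $\varphi'$ be the derivative in $\theta$, and define
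\[
\Phi\Gamma=\int\varphi'(\theta)\Gamma(\theta)\,\mu_0(d\theta),\qquad \Gamma\in L^2(\mu_0;\R^{d'+n+1}).
\]
Let $\HH$ be the range of $\Phi$, with $\norm g_\HH=\min\{\norm\Gamma:\Phi\Gamma=g\}$. This is the reproducing kernel Hilbert space of the tangent kernel
\[
B(x,x')=\int\varphi'(\theta)(x)\,\varphi'(\theta)(x')^\top\mu_0(d\theta).
\]
The quantity
\[
\mathcal A(t)=\inf_{\bar g\in\HH}\Big\{J(\bar g)+\frac{\norm{\bar g}_\HH^2}{t}\Big\}
\]
measures how well the target can be approximated. It makes no reference to training.

\begin{theorem}\label{T:rate}
Let $\beta\in(\frac12,1)$ and $0\in\OO$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there are $C$ and $N_0$ with the following property. If $N\ge N_0$, $\bar g\in\HH$ and $R=1+\norm{\bar g}_\HH$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
J^N_t\le C\Big(J(\bar g)+\frac{R^2}t+N^{1-2\beta}+R^4N^{2\beta-2}\Big)\qquad\text{for all }t>0.
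\end{equation}
\item[(b)] Let $a\in(0,1)$. Then $\mathcal A(t)=O(t^{-a})$ as $t\to\infty$ if and only if there is $C$ such that
\begin{equation}\label{eq:poly}
\lim_{N\to\infty}\PP\big[J^N_t\le Ct^{-a}\big]=1\qquad\text{for every }t\ge1 .
\end{equation}
\end{enumerate}
\end{theorem}

If the target is attained by some $\bar g\in\HH$ and $\beta=\frac34$, the bound is $C(t^{-1}+N^{-1/2})$. If only $\mathcal A(t)=O(t^{-a})$, take $\bar g$ nearly optimal for $\mathcal A$ at time $\min(t,N^{(2-2\beta)/(2-a)})$. For each $t\ge1$ and $N\ge N_0$, \eqref{eq:rate} then gives, with probability at least $1-\delta$,
\[
J^N_t\le C\big(t^{-a}+N^{1-2\beta}+N^{-a(2-2\beta)/(2-a)}\big).
\]

Finally we consider the mean-field normalization.

\begin{theorem}\label{T:mf}
Let $\beta=1$. Suppose that $\sigma$ has distinct limits at $\pm\infty$. Suppose also that $z_0^i$ is distributed as $\rho\omega$, where $\rho>0$ and $\omega\in\mathbb S^n$ are independent and the law $\pi$ of $\omega$ has full support.
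\begin{enumerate}
\item[(a)] For all $M\ge1$ and $\epsilon>0$ there is $\Lambda$, independent of the law of $\rho$, such that if $\E[\rho\mathbf 1_{\rho\ge\Lambda}]>\Lambda$, then for some $\tau$,
\[
\lim_{N\to\infty}\PP\Big[J^N_0\le M,\ \sup_{t\ge\tau}J^N_t>\epsilon\Big]=0 .
\]
\item[(b)] If $\E\rho=\infty$, all conclusions of Theorem \ref{T:global} hold.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) applies to the multivariate Cauchy law, and to a standard Gaussian mixed with an arbitrarily small proportion of it. For an isotropic Gaussian alone, part (a) gives accuracy $\epsilon$ once the variance is large enough. The proofs of Theorems \ref{T:global}--\ref{T:mf} use the PDE only through parts (a) and (b) of Theorem \ref{T:wp}. These also hold for $J(g)=\frac12\norm{g-h}_{L^2}^2$, by convexity. Thus Theorem \ref{T:mf} applies to ordinary least-squares regression as well.
\end{remark}

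\section{Example applications, proof of Proposition \ref{P:ex}}\label{S:ex}

\subsection{Elliptic and parabolic equations}

In cases (a)--(c) let $r=2$. By the Lax--Milgram and Rellich theorems, $A^{-1}$ is compact on $L^2(U)$. Its range is dense because its adjoint is injective.

For (a), take $W=X$, $Y=\R^L$, $Q=0$, $v_0=0$ and $\G g=(\la A^{-1}g,m_\ell\ra)_{\ell\le L}$. This map is onto, since the $m_\ell$ are linearly independent. The loss is half a squared Euclidean distance.

For (b), take $Y=W=X$, $v=\Psi(u)$, $v_0=0$, $\G=A^{-1}$ and $Q(v)=q(\cdot,\Psi^{-1}(v))$. The loss $\LL(v)=\frac12\norm{\Psi^{-1}(v)-h}^2$ has derivative $(u-h)/\Psi'(u)$, which depends continuously on $v$ in $L^2$. Assumption \ref{A:loss} holds with $v_h=\Psi(h)$ and $\gamma=\nu^2$.

For (c), take $Y=X$, $W=L^2(0,S;H^{-1}(U))$, $v=u$ and $Q(u)=\dv b(\cdot,u)+q(\cdot,u)$. Let $v_0$ solve the linear equation with datum $u_{\rm in}$ and no source. Let $\G$ be the inverse of $\partial_s+A(s)$ with zero initial datum. By Lions' theorem, $\G$ is bounded from $W$ to $L^2(0,S;H^1_0)\cap H^1(0,S;H^{-1})$, and this space embeds compactly in $Y$ by the Aubin--Lions lemma \cite[Chapter III]{Sho}. The range of $\G$ contains $C_c^\infty(D)$. Assumption \ref{A:loss} holds with $\gamma=1$.

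It remains to examine $P$ in (b) and (c). In both cases $Q$ is Lipschitz. By dominated convergence it is G\^ateaux differentiable, and $Q'(v_j)^*\to Q'(v)^*$ strongly whenever $v_j\to v$ in $Y$. Since $\G^*$ is compact, $Q'(v_j)^*\G^*\to Q'(v)^*\G^*$ in operator norm. Hence $P$ is $C^1$.

Let $T=Q'(v)$. In (b), $T$ is multiplication by a bounded non-negative function, so $A+T$ is coercive uniformly in $v$. In (c), $\partial_s+A(s)+T$ is a parabolic operator whose coefficients are bounded uniformly in $v$. In either case the perturbed operator has an inverse $\G_T:W\to Y$ that is bounded uniformly in $v$. Since $(I+\G T)^{-1}=I-\G_TT$, the equation is uniformly stable.

\subsection{Navier--Stokes and other systems with polynomial growth}

For (d), take $r=p$, $Y=\Pi X$ and $p_0=p/(l+1)>1$. Let $W$ be the space of periodic distributions $f=f_0+\dv f_1$ with $f_0,f_1\in L^{p_0}(D)$, under the quotient norm. Then $X$ is dense in $W$. Put
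\[
v_0(s)=e^{\nu s\Delta}u_{\rm in},\qquad Q(u)=\dv b(u)+q(u),\qquad \G f(s)=\int_0^se^{\nu(s-s')\Delta}\Pi f(s')\,ds' .
\]
The maps $u\mapsto b'(u)$ and $u\mapsto q'(u)$ are continuous from $L^p$ to $L^{p/l}$ and bounded on bounded sets. So $Q:Y\to W$ is $C^1$, with derivative bounded on bounded sets. The squared $L^p$ norm satisfies Assumption \ref{A:loss} with $\gamma=1$.

We estimate $\G$ as in the $L^p$ theory of Fabes, Jones and Rivi\`ere \cite{FJR}. The projection $\Pi$ is bounded on $L^p$, so the heat kernel bounds on the torus give, for functions $f_0,f_1$ of $y$ and $0<s\le S$,
\[
\norm{e^{\nu s\Delta}\Pi(f_0+\dv f_1)}_{L^p}\le Cs^{-\frac12-\frac{dl}{2p}}\big(\norm{f_0}_{L^{p_0}}+\norm{f_1}_{L^{p_0}}\big).
\]
The norm of this power of $s$ in $L^{p/(p-l)}(0,\delta)$ is $C\delta^\vartheta$, where $\vartheta=\frac12-\frac{l(d+2)}{2p}>0$. By Young's inequality in time, $\G:W\to Y$ is bounded, and the part of $\G$ coming from $s-s'\le\delta$ has norm at most $C\delta^\vartheta$.

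The remaining part is the norm limit of its truncations to finitely many spatial Fourier modes. On each mode it is an integral operator in time with a bounded kernel, which is compact from $L^{p_0}$ to $L^p$. Hence $\G$ is compact. Its range contains every smooth periodic $u=\Pi u$ that vanishes near $s=0$, so it is dense.

Now let $T:Y\to W$ be bounded and commute with cutoffs in time. Split $(0,S)$ into finitely many intervals of length at most $\delta$, where $C\delta^\vartheta\norm T\le\frac12$. With respect to this splitting, $I+\G T$ is block lower triangular and its diagonal blocks have inverses of norm at most $2$. Therefore $I+\G T$ is invertible, and the inverse is bounded in terms of an upper bound for $\norm T$. Taking $T=Q'(u)$ gives the required bound on $P'(u)^{-1}$. Taking $T=\int_0^1Q'(\bar u+\alpha(u-\bar u))\,d\alpha$ gives $P(u)-P(\bar u)=(I+\G T)(u-\bar u)$, so $P$ is injective. \qed

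\section{A-priori preliminary bounds}\label{S:apriori}

Set $\lambda=N^{\beta-1}$ and write $\theta^i=\theta^i_0+\lambda\xi^i$. On vectors $\xi=(\xi^i)_{i\le N}$ we use the inner product $(\xi,\zeta)_N=\frac1N\sum_i\xi^i\cdot\zeta^i$ and its norm $|\cdot|_N$. Let $F(\xi)=f^N(\cdot,\theta_0+\lambda\xi)$. Then $F$ is $C^1$ with values in $X$, $F(0)=g^N_0$, and
\[
F'(\xi)\zeta=\frac1N\sum_{i=1}^N\varphi'(\theta^i_0+\lambda\xi^i)\zeta^i .
\]
Put $\Phi_N=F'(0)$.

\begin{lemma}\label{L:taylor}
There is $C_\sigma$, independent of $N$, such that for all $\xi$,
\[
\norm{F'(\xi)-\Phi_N}\le C_\sigma\lambda|\xi|_N,\qquad
\norm{F(\xi)-g^N_0-\Phi_N\xi}\le C_\sigma\lambda|\xi|_N^2 .
\]
\end{lemma}

\begin{proof}
The entries of $\varphi'(\theta)$ are given by $\sigma(z\cdot\tilde x)$ and $c\,\sigma'(z\cdot\tilde x)\tilde x^\top$. We have
\[
c\,\sigma'(z\cdot\tilde x)-c_0\sigma'(z_0\cdot\tilde x)=(c-c_0)\sigma'(z\cdot\tilde x)+c_0\big(\sigma'(z\cdot\tilde x)-\sigma'(z_0\cdot\tilde x)\big).
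\]
Since $|c_0|\le c_*$ and $D$ is bounded, $|\varphi'(\theta^i)-\varphi'(\theta_0^i)|\le C\lambda|\xi^i|$ on $D$. The Cauchy--Schwarz inequality in $i$ gives the first bound. Integrating it along the segment from $0$ to $\xi$ gives the second.
\end{proof}

Since $2\le r<\infty$, the space $L^r$ has type $2$ \cite[Chapter 9]{LT}. That is, i.i.d.\ centered random elements $Z_i$ of $L^r$ satisfy
\begin{equation}\label{eq:type}
\E\Big\lVert\sum_{i=1}^NZ_i\Big\rVert^2\le CN\,\E\norm{Z_1}^2 .
\end{equation}

\begin{lemma}\label{L:sample}
Let $\beta\in[\frac12,1]$.
\begin{enumerate}
\item[(a)] $\E\norm{g^N_0}^2\le CN^{1-2\beta}$ and $\sup_N\E\norm{g^N_0}^4<\infty$.
\item[(b)] For $\bar g\in\HH$ there is a random $\bar\xi$ such that $\E|\bar\xi|_N^2=\norm{\bar g}_\HH^2$, $|\bar\xi|_N\to\norm{\bar g}_\HH$ in probability, and $\E\norm{\Phi_N\bar\xi-\bar g}^2\le C\norm{\bar g}_\HH^2/N$.
\item[(c)] For a finite set $K\subset X$ and $\epsilon>0$ there is $Z$ such that, with probability tending to one, every $k\in K$ admits $\zeta$ with $|\zeta|_N\le Z$ and $\norm{\Phi_N\zeta-k}\le\epsilon$.
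\item[(d)] For $\bar g\in X$ and $\epsilon,\delta>0$ there is $R\ge1$ such that, for all large $N$, with probability at least $1-\delta$ some $\bar\xi$ satisfies $|\bar\xi|_N\le R$ and $\norm{g^N_0+\Phi_N\bar\xi-\bar g}\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $\varphi(\theta^i_0)$ are bounded and centered, so \eqref{eq:type} gives the first claim. By Hoeffding's inequality every moment of $g^N_0(x)$ is bounded uniformly in $x$ and $N$. This gives the second.

(b) Write $\bar g=\Phi\Gamma$ with $\norm\Gamma=\norm{\bar g}_\HH$, and set $\bar\xi^i=\Gamma(\theta^i_0)$. Apply the law of large numbers and \eqref{eq:type}.

(c) By (b) it suffices to show that $\HH$ is dense in $X$. If $\psi\in X^*$ annihilates $\HH$, then $\int_D\psi(x)\sigma(z\cdot\tilde x)\,dx=0$ for $\mu_0$-almost every $z$. By continuity and full support this holds for all $z$. A bounded non-constant $\sigma$ is discriminatory \cite[Theorem 5]{Hor}: the only finite signed measure that annihilates all the functions $\sigma(z\cdot\tilde x)$ is zero. Hence $\psi=0$.

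(d) Let $T_j$ average a function over the intersections of $D$ with the dyadic cubes of side $2^{-j}$. These are finite-rank contractions of $X$ that converge strongly to the identity. By \eqref{eq:type} and dominated convergence,
\[
\sup_N\E\norm{(I-T_j)g^N_0}^2\le C\,\E\norm{(I-T_j)\varphi(\theta^1_0)}^2\longrightarrow0\qquad(j\to\infty).
\]
By (a), $T_jg_0^N$ is bounded in probability in a finite-dimensional space. So there is a finite set $K\subset X$ with $\PP[\dist(g^N_0,K)>\epsilon/2]\le\delta/2$ for all $N$. Apply (c) to the set $\bar g-K$ with accuracy $\epsilon/2$.
\end{proof}

\section{Well-posedness and the key inequality, proof of Theorem \ref{T:wp}}\label{S:wp}

\begin{proof}[Proof of part (a)]
By injectivity and the inverse function theorem, $P(Y)$ is open and $P^{-1}$ is $C^1$ on it. So $\OO$ is open and $J\in C^1(\OO)$.

Suppose that $g_j\to g$ and $J(g_j)\le M$. By \eqref{eq:equiv} the $v_j=v(g_j)$ are bounded, so $\G Q(v_j)$ converges along a subsequence. By \eqref{eq:state}, $v_j$ converges along the same subsequence. Its limit solves \eqref{eq:state} with source $g$, and therefore $J(g)\le M$.

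Since $\G X$ is dense in $Y$, there are $g_j\in X$ with $v_0+\G g_j\to P(v_h)$. For large $j$ they belong to $\OO$, and $v(g_j)\to v_h$. Thus $\inf J=0$. In the uniformly stable case $P^{-1}$ is Lipschitz on $Y$, and \eqref{eq:equiv} gives the quadratic bound.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $v=v(g)$, $\bar v=v(\bar g)$, $e=\norm{v-v_h}$ and $\bar e=\norm{\bar v-v_h}$. By \eqref{eq:equiv}, $v$ and $\bar v$ lie in a ball determined by $M$. Constants below may depend on $M$. Let $\psi=\LL'(v)P'(v)^{-1}\in Y^*$. Then
\[
\la\hat u,k\ra=\psi(\G k)\quad(k\in X),\qquad \norm\psi\le Ce ,
\]
which proves \eqref{eq:adj}.

The linearization error $\RR=Q'(v)(v-\bar v)-Q(v)+Q(\bar v)$ satisfies $\norm{\RR}_W\le C(e+\bar e)$. Subtracting the equations for $v$ and $\bar v$ gives $P'(v)(v-\bar v)=\G(g-\bar g+\RR)$. We apply $\psi$ and use Assumption \ref{A:loss}:
\begin{equation}\label{eq:test}
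\gamma e^2-\gamma^{-1}e\bar e\le\LL'(v)(v-\bar v)=\la\hat u,g-\bar g\ra+\psi(\G\RR).
\end{equation}

Let $\epsilon>0$. Because $\G$ is compact and $X$ is dense in $W$, there is a finite set $K\subset X$ such that the image under $\G$ of the unit ball of $W$ lies within distance $\epsilon$ of $\G K$. The set $K$ does not depend on $g$ or $\bar g$. By homogeneity,
\[
|\psi(\G\RR)|\le\norm\RR_W\Big(\epsilon\norm\psi+\max_{k\in K}|\la\hat u,k\ra|\Big)
\le C(e+\bar e)\Big(\epsilon e+\max_{k\in K}|\la\hat u,k\ra|\Big),
\]
where $C$ is independent of $\epsilon$. Fix $\epsilon$ with $C\epsilon\le\gamma/4$. Inserting this in \eqref{eq:test} and applying Young's inequality to the mixed terms, we get
\[
\frac\gamma2e^2\le\la\hat u,g-\bar g\ra+C'\bar e^2+C'\sum_{k\in K}\la\hat u,k\ra^2 .
\]
Multiply by $\kappa=\gamma^{-2}$ and use \eqref{eq:equiv}. This gives \eqref{eq:key} with $K_M=\sqrt{\kappa C'}\,K$.
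\end{proof}

\begin{proof}[Proof of part (c)]
In the variables of Section \ref{S:apriori}, equation \eqref{eq:flow} reads $\xi_0=0$ and
\begin{equation}\label{eq:xi}
(\dot\xi_t,\zeta)_N=-\la\hat u_t,F'(\xi_t)\zeta\ra\qquad\text{for all }\zeta .
\end{equation}
The vector field is continuous on the open set $F^{-1}(\OO)$, so Peano's theorem gives a local solution. For any solution and $t'\le t$,
\begin{equation}\label{eq:diss}
\frac{d}{dt}J^N_t=-|\dot\xi_t|_N^2,\qquad |\xi_t-\xi_{t'}|_N^2\le(t-t')J^N_{t'} .
\end{equation}
If the maximal time were finite, $\xi_t$ would have a limit there. That limit lies in $F^{-1}(\OO)$ because sublevel sets are closed, so the solution could be continued.
\end{proof}

\section{Global Convergence of Pre-limit Objective Function}\label{S:global}

Fix $M\ge1$. Let $n_M$ be the number of elements of $K_M$, and define $\epsilon_0>0$ by $8n_MC_M\epsilon_0^2=\frac14$. Lemma \ref{L:sample}(c) gives $Z\ge1$ and events $\Omega_N$ with $\PP[\Omega_N]\to1$, on which every $k\in K_M$ admits $\zeta_k$ with
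\begin{equation}\label{eq:omega}
|\zeta_k|_N\le Z,\qquad\norm{\Phi_N\zeta_k-k}\le\epsilon_0 .
\end{equation}
The next estimate is deterministic.

\begin{proposition}\label{P:lyap}
There is $C_0$, depending only on $M$ and on the data in Assumptions \ref{A:pde}--\ref{A:net}, such that the following holds on $\Omega_N\cap\{J^N_0\le M\}$. For all $\bar g\in X$, all $\bar\xi$, all $R\ge\max(1,|\bar\xi|_N)$ and all $t>0$,
\[
J^N_t\le C_0\Big(J(\bar g)+\frac{R^2}t+\norm{g^N_0+\Phi_N\bar\xi-\bar g}^2+\lambda^2R^4\Big).
\]
\end{proposition}

\begin{proof}
Since $J^N_t\le M$, we may assume that $J(\bar g)\le M$. Define
\[
V_t=\frac\kappa2|\xi_t-\bar\xi|_N^2+2n_MZ^2J^N_t .
\]
Then $V_0\le C_1R^2$ with $C_1=\kappa/2+2n_MZ^2M$. There is $C_2$ such that $V_t\le2C_1R^2$ implies $|\xi_t|_N+|\xi_t-\bar\xi|_N\le C_2R$. We may also assume that
\begin{equation}\label{eq:small}
C_\sigma C_2Z\lambda R\le\epsilon_0 .
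\end{equation}
Indeed, otherwise $\lambda^2R^4$ is bounded below by a positive constant, and the claim again follows from $J^N_t\le M$.

Consider a time at which $V_t\le2C_1R^2$. We estimate the terms of \eqref{eq:key} with $g=g^N_t$. By Lemma \ref{L:taylor}, \eqref{eq:omega} and \eqref{eq:small}, we have $\norm{F'(\xi_t)\zeta_k-k}\le2\epsilon_0$. So \eqref{eq:xi} gives $|\la\hat u_t,k\ra|\le Z|\dot\xi_t|_N+2\epsilon_0\norm{\hat u_t}$. By \eqref{eq:adj} and \eqref{eq:diss},
\begin{equation}\label{eq:defect}
\sum_{k\in K_M}\la\hat u_t,k\ra^2\le-2n_MZ^2\frac d{dt}J^N_t+\frac14J^N_t .
\end{equation}
Next, $g^N_t-\bar g=F'(\xi_t)(\xi_t-\bar\xi)+\RR_t$, where
\[
\RR_t=\big[F(\xi_t)-g^N_0-\Phi_N\xi_t\big]+\big[g^N_0+\Phi_N\bar\xi-\bar g\big]+\big(\Phi_N-F'(\xi_t)\big)(\xi_t-\bar\xi).
\]
By Lemma \ref{L:taylor}, the first and third terms have norm at most $C_\sigma C_2^2\lambda R^2$. Using \eqref{eq:xi}, \eqref{eq:adj} and Young's inequality,
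\begin{equation}\label{eq:radial}
\kappa\la\hat u_t,g^N_t-\bar g\ra\le-\frac\kappa2\frac d{dt}|\xi_t-\bar\xi|_N^2+\frac14J^N_t+\kappa^2C_M\norm{\RR_t}^2 .
\end{equation}
Substituting \eqref{eq:defect} and \eqref{eq:radial} in \eqref{eq:key} shows that, whenever $V_t\le2C_1R^2$,
\[
\dot V_t\le-\frac12J^N_t+\mathcal E,\qquad
\mathcal E=C_3\Big(J(\bar g)+\norm{g^N_0+\Phi_N\bar\xi-\bar g}^2+\lambda^2R^4\Big).
\]

Now fix $t>0$. If $J^N_t\le4\mathcal E$, we are done. Otherwise $J^N_{t'}>4\mathcal E$ for all $t'\le t$, by monotonicity. Then $\dot V_{t'}\le-\frac14J^N_{t'}<0$ at every $t'\le t$ with $V_{t'}\le2C_1R^2$. By continuity $V$ stays below $C_1R^2$ on $[0,t]$. Integrating gives
\[
tJ^N_t\le\int_0^tJ^N_{t'}\,dt'\le4V_0\le4C_1R^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:global}]
Since $\inf J=0$, we can choose $\bar g$ with $C_0J(\bar g)\le\epsilon/4$. By Lemma \ref{L:sample}(d) there is $R$ such that, for large $N$ and with probability at least $1-\delta/2$, some $\bar\xi$ with $|\bar\xi|_N\le R$ satisfies $C_0\norm{g^N_0+\Phi_N\bar\xi-\bar g}^2\le\epsilon/4$. Put $\tau=4C_0R^2/\epsilon$. For large $N$ we also have $\PP[\Omega_N]\ge1-\delta/2$ and, because $\beta<1$, $C_0\lambda^2R^4\le\epsilon/4$. Proposition \ref{P:lyap} now gives \eqref{eq:prob}.

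For (a), Theorem \ref{T:wp}(a) and Lemma \ref{L:sample}(a) give $\sup_N\E(J^N_0)^2\le C$. For $t\ge\tau$, monotonicity yields
\[
\E J^N_t\le\epsilon+M\,\PP[J^N_0\le M,\ J^N_\tau>\epsilon]+\E\big[J^N_0\mathbf 1_{J^N_0>M}\big]\le\epsilon+M\delta+\frac CM .
\]
Choose $M$ large and then $\delta$ small, so that the right side is at most $3\epsilon$. As $\epsilon$ is arbitrary, this proves (a).

For (b), Lemma \ref{L:sample}(a) shows that $g^N_0\to0$ in probability. Since $\OO$ is open and $J$ is continuous on it, $\PP[J^N_0\le J(0)+1]\to1$. Apply \eqref{eq:prob} with $M=J(0)+1$.
\end{proof}

\section{Proof of Theorem \ref{T:rate}}\label{S:rate}

Let $M=J(0)+1$. As we have just seen, the event $\Omega_N\cap\{J^N_0\le M\}$ has probability tending to one. It does not depend on $\bar g$.

\begin{proof}[Proof of part (a)]
Take $\bar\xi$ from Lemma \ref{L:sample}(b). By Markov's inequality there is $C_\delta\ge1$, independent of $\bar g$ and $N$, such that with probability at least $1-\delta/2$,
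\[
|\bar\xi|_N\le C_\delta R,\qquad\norm{g^N_0+\Phi_N\bar\xi-\bar g}^2\le C_\delta\big(N^{1-2\beta}+R^2/N\big).
\]
Apply Proposition \ref{P:lyap} with $C_\delta R$ in place of $R$, and note that $R^2/N\le R^4N^{2\beta-2}$.
\end{proof}

\begin{proof}[Proof of part (b)]
Suppose that $\mathcal A(t)\le Ct^{-a}$ for $t\ge1$. Fix $t\ge1$ and choose $\bar g$ with $J(\bar g)+\norm{\bar g}_\HH^2/t\le2Ct^{-a}$. Take $\bar\xi$ as above and $R=1+\norm{\bar g}_\HH$. Then $|\bar\xi|_N\le R$ with probability tending to one, and the last two terms in Proposition \ref{P:lyap} tend to zero in probability. The first two are $O(t^{-a})$ with a constant independent of $t$. This proves \eqref{eq:poly}.

Conversely, assume \eqref{eq:poly} and fix $t=2^j$. With probability tending to one, $J^N_0\le M$ and $J^N_{2^i}\le C2^{-ia}$ for $0\le i\le j$. On this event \eqref{eq:diss} gives
\[
|\xi_t|_N\le\sqrt M+\sum_{i=0}^{j-1}\big(C2^{i(1-a)}\big)^{1/2}\le C't^{(1-a)/2}=:R ,
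\]
with $C'$ independent of $j$.

Let $\mathcal B$ be the closed ball of radius $R$ in $\HH$. The operator $\Phi$ is Hilbert--Schmidt into $L^2$ and bounded into $L^\infty$, hence compact into $X$. Therefore $\mathcal B$, the image of a weakly compact ball, is a compact convex subset of $X$.

Let $B_N$ be the kernel $B$ with $\mu_0$ replaced by the empirical measure of the $\theta^i_0$. By \eqref{eq:type}, $\Delta_N=\norm{B_N-B}_{L^r(D\times D)}\to0$ in probability. For $\psi\in X^*$ of norm at most one,
\[
\la\psi,\Phi_N\xi_t\ra\le R\Big(\iint\psi^\top B_N\psi\Big)^{1/2}\le R\Big(\iint\psi^\top B\psi\Big)^{1/2}+R\Delta_N^{1/2}=\sup_{g\in\mathcal B}\la\psi,g\ra+R\Delta_N^{1/2}.
\]
By the Hahn--Banach theorem, $\dist(\Phi_N\xi_t,\mathcal B)\le R\Delta_N^{1/2}$. Lemma \ref{L:taylor} then gives
\[
\dist(g^N_t,\mathcal B)\le\norm{g^N_0}+C_\sigma\lambda R^2+R\Delta_N^{1/2},
\]
and the right side tends to zero in probability.

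We can thus select, for each large $N$, a realization $g_N$ of $g^N_t$ with $J(g_N)\le Ct^{-a}$ and $\dist(g_N,\mathcal B)\to0$. A subsequence converges to some $\bar g\in\mathcal B$. Sublevel sets are closed, so $J(\bar g)\le Ct^{-a}$. Hence $\mathcal A(t)\le(C+C'^2)t^{-a}$ for $t=2^j$. Since $\mathcal A$ is non-increasing, $\mathcal A(t)=O(t^{-a})$.
\end{proof}

\section{The mean-field normalization, proof of Theorem \ref{T:mf}}\label{S:mf}

Now $\lambda=1$, and Proposition \ref{P:lyap} gives no information. We use instead the units with $|z_0^i|$ of a large order $R$. If the objective stays above $\epsilon$ until time $R$, then either their hidden weights travel a distance of order $R$, or their output weights move at a speed of order one. In both cases they dissipate, on average, an energy of order $R$. Summing over dyadic values of $R$ bounds a tail of the first moment of $|z_0^i|$.

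Fix $M$ and $\epsilon$. None of the constants in Steps 1 and 2 depends on the law of $\rho$.

\medskip\noindent\emph{Step 1: finitely many components of the adjoint stay large on average.}
Choose $\bar g$ with $J(\bar g)\le\min(M,\epsilon/(2C_M))$. Put
\[
K=K_M\cup\{\bar g\},\qquad [\hat u]_K=\max_{k\in K}|\la\hat u,k\ra|,\qquad G=(C_MM)^{1/2}.
\]
Suppose that $J^N_0\le M$ and $J^N_\tau>\epsilon$. For $t\le\tau$ we have $\norm{\hat u_t}\le G$, and \eqref{eq:key} gives
\[
\frac\epsilon2\le\kappa\la\hat u_t,g^N_t\ra+C_4[\hat u_t]_K,\qquad C_4=\kappa+G\sum_{k\in K_M}\norm k .
\]
The output weights satisfy
\begin{equation}\label{eq:c}
\dot c^i_t=-\int_D\hat u_t(x)\sigma(z^i_t\cdot\tilde x)\,dx,\qquad\text{so that}\qquad
\la\hat u_t,g^N_t\ra=-\frac d{dt}\frac1{2N}\sum_{i=1}^N|c^i_t|^2 .
\end{equation}
Hence $\int_0^T\la\hat u_t,g^N_t\ra\,dt\le c_*^2/2$ for every $T$. With $T_0=2\kappa c_*^2/\epsilon$ and $\epsilon_1=\epsilon/(4C_4)$, we conclude that
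\begin{equation}\label{eq:avg}
\frac1T\int_0^T[\hat u_t]_K\,dt\ge\epsilon_1\qquad\text{whenever }T>0\text{ and }T_0\le T\le\tau .
\end{equation}

\medskip\noindent\emph{Step 2: saturated units.}
For $\omega=(\omega',\omega_{n+1})\in\mathbb S^n$ define
\[
\chi_\omega(x)=\sigma(+\infty)\mathbf 1_{\omega\cdot\tilde x>0}+\sigma(-\infty)\mathbf 1_{\omega\cdot\tilde x<0}.
\]
The map $\omega\mapsto\chi_\omega$ is continuous into $L^r(D)$.

The functions $\int\Gamma(\omega)\chi_\omega\,\pi(d\omega)$, with $\Gamma:\mathbb S^n\to\R^{d'}$ bounded and measurable, are dense in $X$. Indeed, if $\psi\in X^*$ annihilates them, then $\int\psi\chi_\omega=0$ for all $\omega$, by continuity and full support. Taking $\omega=(0,\pm1)$ gives $\int\psi=0$. It follows that $\psi$ integrates to zero over every half-space. All one-dimensional projections of $\psi\,dx$ then vanish, so its Fourier transform vanishes and $\psi=0$. We can therefore choose $Z_1\ge1$ and functions $\Gamma_k$ with $|\Gamma_k|\le Z_1$ such that
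\begin{equation}\label{eq:step}
\Big\lVert k-\int\Gamma_k(\omega)\chi_\omega\,\pi(d\omega)\Big\rVert\le\frac{\epsilon_1}{8G}\qquad(k\in K).
\end{equation}

We claim that there are $\delta_0,\Lambda_0>0$ such that
\begin{equation}\label{eq:sat}
\norm{\sigma(z\cdot\tilde x)-\chi_\omega}_{L^r(D)}\le\frac{\epsilon_1}{4GZ_1}\qquad\text{whenever }\rho\ge\Lambda_0\text{ and }|z-\rho\omega|\le\delta_0\rho .
\end{equation}
Let $H=\sup_D|\tilde x|\ge1$ and $0<\alpha<\frac12$. The set $\{x\in D:|\omega\cdot\tilde x|\le\alpha\}$ is empty if $|\omega'|\le1/(4H)$. Otherwise it lies in a slab of width $8H\alpha$. Its measure is thus $O(\alpha)$, uniformly in $\omega$. Off this set, and with $\delta_0=\alpha/(2H)$, the number $z\cdot\tilde x$ has the sign of $\omega\cdot\tilde x$ and modulus at least $\rho\alpha/2$. Choosing $\alpha$ small and then $\Lambda_0$ large proves \eqref{eq:sat}.

Set $C_5=2GZ_1\norm\sigma_\infty|D|^{1/r}\delta_0^{-2}$. Let $e_*>0$ solve $C_5e_*+Z_1\sqrt{e_*}=\epsilon_1/2$, and define
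\[
\Lambda=\max\big(\Lambda_0,\ T_0,\ 4M/e_*\big).
\]

\medskip\noindent\emph{Step 3: dyadic shells.}
Assume that $\E[\rho\mathbf 1_{\rho\ge\Lambda}]>\Lambda$. Write $z_0^i=\rho^i\omega^i$ and put
\[
R_j=2^j\Lambda,\qquad p_j=\PP[R_j\le\rho<2R_j],\qquad I_j=\{i\le N:R_j\le\rho^i<2R_j\}\qquad(j\ge0).
\]
There is a finite set $\mathcal I$ of indices with $p_j>0$ such that $\sum_{j\in\mathcal I}p_jR_j>\Lambda/2$. Let $\tau=\max_{j\in\mathcal I}R_j$, and let $\avg_j$ denote the average over $i\in I_j$.

We apply the law of large numbers, using \eqref{eq:type}, \eqref{eq:step} and the independence of $\rho$ and $\omega$. With probability tending to one, for all $j\in\mathcal I$ and $k\in K$,
\begin{equation}\label{eq:lln}
|I_j|\ge\frac{Np_j}2,\qquad\big\lVert k-\avg_j\Gamma_k(\omega^i)\chi_{\omega^i}\big\rVert\le\frac{\epsilon_1}{4G}.
\end{equation}
To prove (a) it suffices, by monotonicity, to show that \eqref{eq:lln}, $J^N_0\le M$ and $J^N_\tau>\epsilon$ cannot all hold.

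\medskip\noindent\emph{Step 4: the energy of a shell.}
Suppose that they do. For $j\in\mathcal I$ let
\[
e_j=\frac1{R_j}\int_0^{R_j}\avg_j|\dot\theta^i_t|^2\,dt .
\]
For $t\le R_j$ the Cauchy--Schwarz inequality gives $\avg_j|z^i_t-z^i_0|^2\le R_j^2e_j$. So the proportion of $i\in I_j$ with $|z^i_t-z^i_0|>\delta_0R_j$ is at most $e_j/\delta_0^2$. All other $i\in I_j$ satisfy the hypothesis of \eqref{eq:sat}. For $k\in K$ write
\begin{align*}
k={}&\big[k-\avg_j\Gamma_k(\omega^i)\chi_{\omega^i}\big]+\avg_j\Gamma_k(\omega^i)\big(\chi_{\omega^i}-\sigma(z^i_t\cdot\tilde x)\big)\\
&+\avg_j\Gamma_k(\omega^i)\sigma(z^i_t\cdot\tilde x).
\end{align*}
Pair this with $\hat u_t$, and use \eqref{eq:lln}, \eqref{eq:sat} and \eqref{eq:c} for the three terms. We obtain
\[
[\hat u_t]_K\le\frac{\epsilon_1}4+\Big(\frac{\epsilon_1}4+C_5e_j\Big)+Z_1\avg_j|\dot c^i_t|\qquad(t\le R_j).
\]
Average over $[0,R_j]$ and compare with \eqref{eq:avg}. This gives $\epsilon_1/2\le C_5e_j+Z_1\sqrt{e_j}$, that is, $e_j\ge e_*$.

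The sets $I_j$ are disjoint, so by \eqref{eq:diss},
\[
M\ge\frac1N\sum_{i=1}^N\int_0^\tau|\dot\theta^i_t|^2\,dt\ge\sum_{j\in\mathcal I}\frac{|I_j|}NR_je_j\ge\frac{e_*}2\sum_{j\in\mathcal I}p_jR_j>\frac{e_*\Lambda}4\ge M .
\]
This contradiction proves (a).

If $\E\rho=\infty$, the hypothesis of (a) holds for all $M$ and $\epsilon$, which gives \eqref{eq:prob}. The deduction of parts (a) and (b) of Theorem \ref{T:global} from \eqref{eq:prob} did not use $\beta<1$. This proves (b). \qed

\section{Extensions}\label{S:ext}

Several questions are not settled here. For $\beta=1$ we do not prove \eqref{eq:goal} under a fixed initial law with finite first moment, such as a standard Gaussian. That is the class considered in \cite{SMS}, so their question at this endpoint is answered only for a different initialization. We state no rates at $\beta=\frac12$ or $\beta=1$. The constants in Theorem \ref{T:rate} come from compactness and are not explicit, and we do not claim that the exponents of $N$ are optimal.

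For superlinear equations the argument needs an objective strong enough to control the nonlinearity. It therefore does not cover the Navier--Stokes equations with an $L^2$ objective. Finally, the network here is a function of $x$ alone. Turbulence closures such as the one computed in \cite{SMS} also take the solution and its gradient as inputs. The linearized equation then involves derivatives of the network, which the objective does not control, and Theorem \ref{T:wp} no longer applies.

\end{document}
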